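\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Oh}{\mathcal O}

\title{The Unified High-Resolution Model on Hadamard Manifolds:\\ Triple Momentum Rate and the Optimal Cost of Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maskan, Zygalakis, Eftekhari and Yurtsever proved linear convergence for a general high-resolution ODE and its semi-implicit discretization. They left open whether the theory extends beyond Euclidean space and whether it reaches the rate of the triple momentum method. We obtain both extensions together on Hadamard manifolds with curvature at least $-K$. For condition number $\kappa$ and initial distance $R$, the discretized model reaches distance $\epsilon R$ with $\sqrt\kappa\log(1/\epsilon)+\Oh(\sqrt{\zeta\kappa}+\zeta\log\zeta)$ gradients, where $\zeta=1+4\sqrt KR$. The linear rate is exactly the optimal Euclidean one, and the iterates are proved to stay bounded. We also show that every deterministic first-order method needs $\Omega(\sqrt{\zeta\kappa})$ queries to halve the distance in high-dimensional hyperbolic space. For $\kappa\ge16\zeta$, the query complexity on these spaces is therefore $\Theta(\sqrt{\zeta\kappa}+\sqrt\kappa\log(1/\epsilon))$.
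\end{abstract}

\section{Introduction}

We study the problem
\begin{align}
\min_{x\in\M}f(x),
\end{align}
where $\M$ is a complete, simply connected Riemannian manifold with sectional curvatures in $[-K,0]$. The case $K=0$ is Euclidean space. Let $x^*$ be a minimizer, $f^*=f(x^*)$, $0<\mu<L$ and $\kappa=L/\mu$. A $C^1$ function belongs to $\F_{\mu,L}(D)$ if
\begin{align}\label{class}
\tfrac\mu2d(x,y)^2\le f(y)-f(x)-\ip{\nabla f(x)}{\log_xy}\le\tfrac L2d(x,y)^2
\end{align}
for all $x,y$ in the closed ball $B(x^*,D)$, where $D\in(0,\infty]$. The restriction to a ball is needed because no function satisfies \eqref{class} on a whole hyperbolic space \cite{HM,CB22}. We write $R$ for a known bound on $d(x_0,x^*)$ and set $\zeta=1+4\sqrt KR$.

Differential equations \cite{SBC} and their variational formulations \cite{WWJ} are standard tools for studying momentum methods. High-resolution ODEs (HR-ODEs) \cite{Shi} retain enough of the step-size to tell these methods apart. Maskan et al.\ \cite{MZEY} used a forced Euler--Lagrange equation to collect many HR-ODEs in the Euclidean model
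\begin{align}\label{ode}\tag{GM2-ODE}
\dot X=-m\nabla f(X)-n(X-V),\qquad \dot V=-p\nabla f(X)-q(V-X).
\end{align}
Its semi-implicit discretization is
\begin{align}\label{gm}\tag{GM2}
\begin{aligned}
x_{k+1}-x_k&=-m\sqrt s\,\nabla f(x_k)-n\sqrt s\,(x_{k+1}-v_k),\\
v_{k+1}-v_k&=-p\sqrt s\,\nabla f(x_{k+1})-q\sqrt s\,(v_k-x_{k+1}).
\end{aligned}
\end{align}
Their main results \cite[Theorems 1, 4 and 5]{MZEY} give linear convergence of both. The best discrete rate they certify is Nesterov's $(1-\kappa^{-1/2})^k$, although \eqref{gm} contains the triple momentum (TM) method \cite{TM}. TM has the rate $(1-\kappa^{-1/2})^{2k}$, whose base cannot be lowered in high dimension \cite{DT}. They name the TM rate and non-Euclidean spaces as the two directions left open.

On vector spaces, much is now known. The TM rate holds for composite problems \cite{Prox}, exact rates are available for Nesterov's method \cite{PS} and the heavy-ball flow \cite{PT}, and related flows have been accelerated in Bregman geometry \cite{Chen}.

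The guarantees on manifolds are weaker. Alimisis et al.\ \cite{Ali} proved the rate $e^{-\sqrt{\mu/\zeta}\,t}$ for a low-resolution ODE, which has a variational derivation \cite{DL}. Zhang and Sra \cite{ZS} obtained the factor $1-\frac9{10}\kappa^{-1/2}$ from initial distances of order $K^{-1/2}\kappa^{-3/4}$. The global method of Ahn and Sra \cite{AS} approaches Nesterov's factor after a transient. Kim and Yang \cite{KY} proved the complexity $\Oh(\zeta\sqrt\kappa\log(1/\epsilon))$, assuming that the iterates remain in a prescribed ball. Under that assumption, restarting their method for convex functions costs $\Oh(\zeta+\sqrt{\zeta\kappa})$ steps per halving of the error; see also \cite{CB23}. Mart\'inez-Rubio and Pokutta \cite{MP} removed the assumption, using inner loops and a higher power of $\zeta$. In the other direction, about $\zeta$ queries are known to be necessary \cite{HM,CB22}. Criscitiello and Boumal \cite{CB23} added lower bounds that depend on $\kappa$, but these do not give the product $\sqrt{\zeta\kappa}$, and they suspected that their bounds were not optimal.

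Our first contribution extends the convergence theorems of \cite{MZEY} to $\M$, with larger parameter regions and faster rates (Sections \ref{s2} and \ref{s3}). In particular, we obtain the global guarantee
\begin{align}\label{headline}
f(z_k)-f^*\le\tfrac\mu2R^2\big(1-\kappa^{-1/2}\big)^{2(k-k_0)}\quad(k\ge k_0),\qquad k_0=\Oh\big(\sqrt{\zeta\kappa}+\zeta\log\zeta\big).
\end{align}
Thus curvature delays convergence but does not change its rate. Our second contribution shows that a delay of order $\sqrt{\zeta\kappa}$ is necessary for large $\zeta$ (Section \ref{s4}). To our knowledge, both the TM rate on manifolds and this lower bound are new.

\section{External Forces and High-Resolution ODEs on Manifolds}\label{s2}

We write $\nabla_t$ for the covariant derivative and $\Gamma_x^y$ for parallel transport along the geodesic from $x$ to $y$. Let $Z(x)=-\log_xx^*$ and $\Hs(x)$ be the gradient and Hessian of $\frac12d(x,x^*)^2$. We use two classical comparison results \cite[Chapters 11 and 12]{Lee}. First, with $r=\sqrt K\,d(x,x^*)$,
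\begin{align}\label{hess}
\Hs Z=Z,\qquad I\preceq\Hs\preceq(r\coth r)I\preceq(1+\min\{r,r^2\})I.
\end{align}
Second, for $a,b\in T_x\M$ and $r=\sqrt K\max\{|a|,|b|\}$,
\begin{align}\label{rauch}
|a-b|\le d(\exp_xa,\exp_xb)\le\frac{\sinh r}{r}\,|a-b|.
\end{align}

The Lagrangian and force of \cite{MZEY} have the covariant forms
\[
\mathcal L=e^{nt+\beta_t}\big(\tfrac12|\dot X|^2-npf(X)\big),\qquad F=-me^{nt}\,\nabla_t\big(e^{\beta_t}\nabla f(X)\big).
\]
With $q=\dot\beta_t$, the forced Euler--Lagrange equation reads
\[
\nabla_t\dot X+(n+q)\dot X+m\nabla^2f(X)\dot X+(np+mq)\nabla f(X)=0.
\]
A tangent vector $W$, which equals $V-X$ in Euclidean space, eliminates the Hessian:
\begin{align}\label{rode}\tag{RGM2-ODE}
\dot X=nW-m\nabla f(X),\qquad\nabla_tW=-(n+q)W-(p-m)\nabla f(X).
\end{align}

\begin{theorem}\label{t1}
Let $f$ have a locally Lipschitz gradient and satisfy the left inequality of \eqref{class} on $\M$. Let $m\ge0$ and $n,p>0$, and consider either setting:
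\begin{itemize}
\item[(a)] $q$ is a continuous function of time with values in $[0,n]$, $\bar\mu:=n/p\le\mu$, and $\lambda:=q$;
\item[(b)] $q>0$ is constant, $\bar\mu:=q/p\le\mu$, and $\lambda:=\min\{n+m\bar\mu,\,2q\}$.
\end{itemize}
Put $S^2=(f(X_0)-f^*)/\bar\mu+|W_0|^2$. Then every solution of \eqref{rode} exists for all $t\ge0$ and satisfies
\[
f(X_t)-f^*\le\bar\mu S^2\exp\Big(C(1+\sqrt KS)-\int_0^t\lambda\Big),
\]
where $C$ depends only on $m,n,p,\bar\mu$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t1}]
For (b) we use the Lyapunov function
\[
\varepsilon(t)=f(X)-f^*-\tfrac{\bar\mu}2|Z(X)|^2+\tfrac n{2p}|Z(X)+W|^2,
\]
and for (a) we omit the negative quadratic term. Curvature adds a quartic error to $\dot\varepsilon$. A second, mechanical energy shows that the effect of this error is integrable in time. The details are in Appendix \ref{p1}.
\end{proof}

\begin{remark}
For $K=0$, part (a) is \cite[Theorem 1(a)]{MZEY}. Part (b) removes the conditions $n\le2q$ and $m\le2p$ from \cite[Theorem 4(b)]{MZEY}, and under those conditions $\lambda$ is at least their exponent $n$. The TM parameters are
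\begin{align}\label{tm}
m=\sqrt s=\frac1{\sqrt L},\qquad n=\frac{2\sqrt\mu}{1-\kappa^{-1/2}},\qquad p=\frac1{\sqrt\mu},\qquad q=\sqrt\mu.
\end{align}
They give $\lambda=2\sqrt\mu$ without the approximation $n\approx2\sqrt\mu$, as asked in \cite{MZEY}. This exponent is attained by $\frac\mu2|x|^2$. Related Euclidean results with Hessian damping appear in \cite{WP}.
\end{remark}

\section{Implications for Strongly Convex Functions}\label{s3}

\subsection{Discrete-Time Analysis}

Set $h=m\sqrt s$, $\tau=n\sqrt s/(1+n\sqrt s)$, $\eta=p\sqrt s$ and $\delta=q\sqrt s$. We discretize with two geodesic segments per gradient, as in \cite{KY}:
\begin{align}\label{rgm}\tag{RGM2}
\left\{\begin{aligned}
x_{k+1}&=\exp_{z_k}(\tau w_k),\qquad z_{k+1}=\exp_{x_{k+1}}\big(-h\nabla f(x_{k+1})\big),\\
w_{k+1}&=\Gamma_{x_{k+1}}^{z_{k+1}}\Big[(1-\delta)(1-\tau)\Gamma_{z_k}^{x_{k+1}}w_k-(\eta-h)\nabla f(x_{k+1})\Big].
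\end{aligned}\right.
\end{align}
In Euclidean space this is exactly \eqref{gm}, with $z_k=x_k-h\nabla f(x_k)$ and $v_k=z_k+w_k$.

\begin{theorem}\label{t2}
Let $\tau,\delta\in(0,1)$, $0<h\le1/L$ and $0<\bar\mu:=q/p\le\mu$. Put $\bar\kappa=1/(h\bar\mu)$, assume
\begin{align}\label{cond}
\tau\delta(\bar\kappa-1)\le2(1-\delta),
\end{align}
and define $\theta=\max\{(1-\tau)(1-1/\bar\kappa),\,(1-\delta)^2\}$. Let $\Lambda$ be an upper bound on $(\tau\sqrt{\bar\kappa})^{\pm1}$, $(\delta\sqrt{\bar\kappa})^{\pm1}$, $1/(1-\delta)$ and $\bar\kappa/(\bar\kappa-1)$. There is $C_\Lambda\ge1$, depending only on $\Lambda$, with the following property.

Let $f\in\F_{\mu,L}(D)$, $x_0\in B(x^*,D)$, $z_0=\exp_{x_0}(-h\nabla f(x_0))$ and $S^2=(f(x_0)-f^*)/\bar\mu+|w_0|^2$. If $C_\Lambda S\le\min\{D,K^{-1/2}\}$, then the iterates of \eqref{rgm} satisfy $x_k\in B(x^*,D/2)$ and
\[
f(z_k)-f^*\le f(x_k)-f^*\le C_\Lambda\,\bar\mu S^2\,\theta^k\qquad(k\ge0).
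\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t2}]
We transfer the Euclidean TM potential \cite{TM,ITEM} to $\M$:
\begin{align}\label{lyap}
\varepsilon_k=\frac{f(x_k)-f^*-\frac h2|\nabla f(x_k)|^2}{\bar\mu}-\frac{\bar\kappa\,|Z(z_k)|^2}{2(\bar\kappa-1)}+\frac{\tau\,|Z(z_k)+w_k|^2}{2\delta(1-\delta)}.
\end{align}
The curvature error in each step is quartic and carries a factor $\delta$. This factor cancels the $1/(1-\theta)$ that arises when the errors are summed. See Appendix \ref{p2}.
\end{proof}

\begin{remark}
For $K=0$ and $D=\infty$ the initial point is unrestricted. The hypotheses of \cite[Theorem 5]{MZEY} include $n=q$ and $nps\le m\sqrt s$, that is, $\tau=\delta/(1+\delta)$ and $\delta^2\bar\kappa\le1$. These imply \eqref{cond} and $\theta\le1-q\sqrt s$, so we recover their rate. The TM parameters \eqref{tm} have $\delta=\kappa^{-1/2}$ and $\tau=2\delta/(1+\delta)$. They give equality in \eqref{cond} and $\theta=(1-\kappa^{-1/2})^2$. For $\kappa\ge2$ we may take $\Lambda=4$, so the admissible size of $S$ does not shrink with $\kappa$.
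\end{remark}

\subsection{Distant Initial Points}

Far from $x^*$ we run \eqref{rgm} with $\delta=0$ and varying coefficients. Given $A_0>0$, step $k$ uses
\begin{align}\label{sched}
h_k=\min\Big\{\frac1L,\frac{A_k}{8\zeta}\Big\},\quad\gamma_k=\sqrt{\frac{A_kh_k}{8\zeta}},\quad\eta_k=h_k+\gamma_k,\quad\frac{\tau_k}{1-\tau_k}=\frac{2\zeta\gamma_k}{A_k},\quad A_{k+1}=A_k+\gamma_k.
\end{align}

\begin{proposition}\label{prop}
Let $f\in\F_{\mu,L}(4R)$, $d(z_0,x^*)\le R$, $w_0=0$ and $A_0(f(z_0)-f^*)\le R^2/2$. Under \eqref{sched}, all iterates lie in $B(x^*,2R)$ and $f(z_k)-f^*\le R^2/A_k$. Moreover, $A_k\ge8/\mu$ after
\[
\Oh\Big(\sqrt{\zeta\kappa}+\zeta\log^+\frac{8\min\{\zeta,\kappa\}}{LA_0}\Big)
\]
steps, where $\log^+=\max\{\log,0\}$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop}]
We show in Appendix \ref{p3} that $A_k(f(z_k)-f^*)+\Psi(z_k,w_k)$ does not increase, where
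\begin{align}\label{psi}
\Psi(x,w)=\tfrac12|Z(x)|^2+\ip{Z(x)}w+\zeta|w|^2\ge\tfrac14d(x,x^*)^2.
\end{align}
Enlarging the kinetic term by a factor of order $\zeta$ is an idea from \cite{Ali,KY}. Here the initial growth of $h_k$ lets the potential start at no more than $R^2$, so \eqref{psi} confines the iterates.
\end{proof}

\subsection{New Results for the TM Method}

Suppose $\mu,L,K,R$ are known. Put $R_j=2^{-j}R$, and let $J\ge1$ be minimal with $C_4R_J\le\min\{R,K^{-1/2}\}$, where $C_4$ is the absolute constant of Theorem \ref{t2} for $\Lambda=4$. Starting at $x_0$, we proceed as follows.
\begin{enumerate}
\item For $j=0,\dots,J-1$, reset $w=0$ and run \eqref{sched} with $\zeta_j=1+4\sqrt KR_j$ until $A_k\ge8/\mu$. Use $A_0=1/L$ for $j=0$ and $A_0=1/\mu$ afterwards.
\item From the last point $z$, run \eqref{rgm} with the TM parameters \eqref{tm}, initialized as in Theorem \ref{t2} with $w_0=0$.
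\end{enumerate}

\begin{theorem}\label{t3}
Let $\kappa\ge2$, $f\in\F_{\mu,L}(4R)$ and $d(x_0,x^*)\le R$. The method above queries only points of $B(x^*,2R)$. Its output $z_k$ after $k$ gradient evaluations satisfies \eqref{headline}, with an absolute implied constant. In particular, for $\epsilon\in(0,1)$ it reaches $d(z_k,x^*)\le\epsilon R$ within
\[
\sqrt\kappa\,\log(1/\epsilon)+\Oh\big(\sqrt{\zeta\kappa}+\zeta\log\zeta\big)
\]
evaluations.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t3}]
Since $f(x_0)-f^*\le LR^2/2$, Proposition \ref{prop} applies to stage $0$. Stage $j$ ends with $f-f^*\le\mu R_j^2/8=\mu R_{j+1}^2/2$, and hence within distance $R_{j+1}$ of $x^*$. The proposition therefore applies to every stage.

Stage $0$ costs $\Oh(\sqrt{\zeta\kappa}+\zeta\log(8\zeta))$ steps, and stage $j\ge1$ costs $\Oh(\sqrt{\zeta_j\kappa}+\zeta_j)$. As $J=\Oh(\log(2\zeta))$, we have $\sum_{j<J}\sqrt{\zeta_j}=\Oh(\sqrt\zeta)$ and $\sum_{j<J}\zeta_j=\Oh(\zeta)$. This gives the bound on $k_0$. The final phase starts with $S^2\le R_J^2/2$, so Theorem \ref{t2} applies with $C_4\mu S^2\le\mu R^2/2$. The distance bound follows from \eqref{class}.
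\end{proof}

\begin{remark}\label{hyp}
In hyperbolic space, $\zeta\log\zeta$ can be replaced by $\zeta$, because smooth convex functions there have a small initial gap (compare \cite{CB23}). Scale to curvature $-1$. We may assume $R\ge1$ and $g=\nabla f(x_0)\ne0$. Take two points at distance $2$ from $x_0$, in coplanar directions at angles $\pm\pi/4$ to $-g$. Their midpoint is at distance $\operatorname{artanh}(\tanh(2)/\sqrt2)<1$ from $x_0$. Bounding $f$ at this midpoint from both sides gives $-|g|\le-\sqrt2|g|+2L$. Thus $f(x_0)-f^*\le|g|R\le5LR$. Stage $0$ may then start from $A_0=R/(10L)$, which bounds the logarithm in Proposition \ref{prop} by $\log400$.
\end{remark}

\section{Implications of Negative Curvature: A Matching Lower Bound}\label{s4}

We now consider any deterministic method that receives $f$ and $\nabla f$ at arbitrary points of its choice. After scaling, $K=\mu=1$ and $\zeta=1+4R$.

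\begin{theorem}\label{t4}
Let $\kappa\ge16\zeta$, $0<r\le R$ and $k\ge1$. Let $\M$ be a hyperbolic space of dimension at least $3k+2$, and let $x_0\in\M$. For every deterministic method making $k$ queries, there is $f\in\F_{1,\kappa}(4R)$, strongly convex on all of $\M$ and with $d(x_0,x^*)=r$, on which the output $\hat x$ satisfies
\begin{align}\label{lower}
\sinh d(\hat x,x^*)\ge\frac{\sinh r}{\sqrt2}\,\exp\Big(-5k\sqrt{\frac{1+4r}\kappa}\Big).
\end{align}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t4}]
In upper half-space coordinates $x=(u,t)$ we take
\begin{align}\label{hard}
f(x)=\chi(\log t)+\frac\kappa4\log\Big(1+\frac{Q(u)}{t^2}\Big)+\big(d(x,x_0)-r\big)_+^2.
\end{align}
Here $\chi$ is the Huber function with $\chi(0)=0$ and $\chi'(\xi)=\max\{-4r,\min\{\xi,4r\}\}$. The function $Q$ is a classical hard Euclidean quadratic \cite{NY,Nes}, with condition number of order $\kappa/(1+r)$. A query to $f$ reveals no more than a query to $Q$. However, each unit of hyperbolic progress requires another constant factor of accuracy in minimizing $Q$. The main work is to show that \eqref{hard} is geodesically convex. See Appendix \ref{p4}.
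\end{proof}

\begin{corollary}\label{cor}
Let $\kappa\ge16\zeta$ and $0<\epsilon\le1/2$. On hyperbolic spaces of unrestricted dimension, the deterministic query complexity of reaching distance $\epsilon R$ for $f\in\F_{\mu,L}(4R)$ is
\[
\Theta\big(\sqrt{\zeta\kappa}+\sqrt\kappa\log(1/\epsilon)\big).
\]
If also $\kappa\ge\zeta\log^2\zeta$, the same holds for the class of all Hadamard manifolds with curvature at least $-K$.
\end{corollary}

\begin{proof}
Theorem \ref{t3} and Remark \ref{hyp} give the upper bounds. Suppose $k$ queries suffice. Then $k\ge1$, since two admissible functions $\frac12d(\cdot,x^*)^2$ can have minimizers $2R$ apart. Taking $r=R$ in \eqref{lower} gives
\[
5k\sqrt{\zeta/\kappa}\ge\log\big(\sqrt2\cosh(R/2)\big)=\Omega(\zeta),
\]
so $k=\Omega(\sqrt{\zeta\kappa})$. Next take $r=R/\zeta\le1/4$. If $\epsilon\zeta\le1$, then $\sinh(\epsilon R)\le\epsilon\zeta\sinh r$, and \eqref{lower} yields
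\[
\sqrt\kappa\log(1/\epsilon)\le5\sqrt2\,k+\sqrt\kappa\log(\sqrt2\,\zeta).
\]
This inequality is trivial if $\epsilon\zeta>1$. Its right-hand side is $\Oh(k)$ by the first bound.
\end{proof}

Table \ref{tab} collects the comparisons.

\begin{table}[ht]
\centering\small
\caption{Guarantees on Hadamard manifolds. The last two rows assume $\kappa\ge16\zeta$.}\label{tab}
\begin{tabular}{lll}
\toprule
&Earlier work&This work\\
\midrule
Continuous-time exponent&$\sqrt{\mu/\zeta}$, low-resolution ODE \cite{Ali}&$2\sqrt\mu$, HR-ODE of TM\\
Eventual factor per gradient&$1-\kappa^{-1/2}$ \cite{AS}&$(1-\kappa^{-1/2})^2$\\
Upper bound&$\sqrt{\zeta\kappa}$ per halving, if iterates stay bounded \cite{KY,CB23}&$\sqrt\kappa\log\frac1\epsilon+\Oh(\sqrt{\zeta\kappa}+\zeta\log\zeta)$\\
Lower bound due to curvature&about $\zeta$ \cite{CB22,CB23}&$\Omega(\sqrt{\zeta\kappa})$\\
\bottomrule
\end{tabular}
\end{table}

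\section{Conclusion and Future Directions}

The unified high-resolution model keeps its Euclidean exponents on Hadamard manifolds, up to and including the TM rate. Curvature costs an additive number of gradient evaluations, and in hyperbolic space the optimal order of this cost is $\sqrt{\zeta\kappa}$.

Several questions remain. We have not determined the constant in front of $\sqrt{\zeta\kappa}$, or whether the term $\zeta\log\zeta$ is needed on general Hadamard manifolds. Our lower bound covers deterministic methods in high dimension only. Positive curvature, and adaptation to unknown $R$ or $K$, are not treated here.

\appendix
\section{Appendix: Proofs}

Throughout, we normalize $f^*=0$.

\subsection{Proof of Theorem \ref{t1}}\label{p1}

Divide $f$ by $\bar\mu$ and multiply $m,p$ by $\bar\mu$. The trajectory is unchanged and $f$ is now $1$-strongly convex. We have $p=n$ in (a) and $p=q$ in (b), so $0\le q\le p$ in both. With $g=\nabla f(X)$ and $Z=Z(X)$, strong convexity gives
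\begin{align}\label{sc}
f\ge\tfrac12|Z|^2,\qquad\ip gZ\ge f+\tfrac12|Z|^2.
\end{align}
All constants in this proof, including those implicit in $\lesssim$, depend only on the rescaled $m,n,p$.

\emph{Step 1: a coarse global estimate.} Let $E=f+\frac c2|W|^2$, with $c=n/(p-m)$ if $m<p$ and $c=n/m$ otherwise. Then
\[
\dot E=-m|g|^2+\big(n+c(m-p)\big)\ip gW-c(n+q)|W|^2.
\]
In the first case the middle coefficient vanishes. In the second it lies in $[n,2n)$, while $mcn=n^2$. In both cases $\dot E\le-c_1(m|g|^2+|W|^2)$ for some $c_1>0$. The state stays in a compact set, so the solution is global.

Fix a time $t'$ and put $\xi=1+\sqrt{2KE(t')}$. By \eqref{hess}, $\|\Hs\|\le\xi$ for $t\ge t'$. The function $U=\frac12|Z|^2+\ip ZW$ satisfies $|U|\lesssim E$. By \eqref{sc} and Young's inequality,
\[
\dot U=-p\ip gZ-q\ip ZW+\ip{\Hs\dot X}W\le-pf+C\xi\,(m|g|^2+|W|^2).
\]
For a small $c_2>0$, the function $\tilde E=E+c_2U/\xi$ therefore lies in $[E/2,2E]$ and satisfies $d\tilde E/dt\le-c_3\tilde E/\xi$ with $c_3>0$. Hence $E$ halves within time $C\xi$ after $t'$. Summing over successive halvings gives a time $t_1\lesssim1+\sqrt KS$ such that
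\begin{align}\label{int}
KE(t)\le1\quad(t\ge t_1),\qquad\int_{t_1}^\infty KE\,dt\lesssim1.
\end{align}
For $t\ge t_1$, \eqref{hess} gives $\|\Hs-I\|\le2KE\le2$.

\emph{Step 2: setting (a).} The vector $V=Z+W$ satisfies $\nabla_tV=-pg-qW+(\Hs-I)\dot X$. Let $\varepsilon=f+\frac12|V|^2$, which is comparable to $E$. Using $(\Hs-I)Z=0$,
\[
\dot\varepsilon=-n\ip gZ-m|g|^2-\tfrac q2\big(|V|^2+|W|^2-|Z|^2\big)+\ip W{(\Hs-I)(nW-mg)}.
\]
By \eqref{sc}, $q\le n$ and Young's inequality, $\dot\varepsilon\le-q\varepsilon+CKE\varepsilon$ for $t\ge t_1$. Then \eqref{int} gives $E(t)\lesssim E(t_1)\exp(-\int_{t_1}^t\lambda)$.

\emph{Step 3: setting (b).} Put $y=g-Z$, $\nu=n+m$ and $\varepsilon=f-\frac12|Z|^2+\frac n{2q}|V|^2$. Since $\dot X=nV-\nu Z-my$,
\[
\dot\varepsilon=-\nu\ip yZ-m|y|^2-n|V|^2+\tfrac nq\ip W{(\Hs-I)(nW-my)}.
\]
By \eqref{sc}, $\ip yZ\ge f-\frac12|Z|^2\ge0$. Thus $\dot\varepsilon\le-\lambda\varepsilon+CKE^2$ for $t\ge t_1$. Define the nondecreasing function
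\[
G(t)=E(t_1)+\int_{t_1}^te^{\lambda(t'-t_1)}KE(t')^2\,dt'.
\]
Then $|V|^2\lesssim\varepsilon\lesssim e^{-\lambda(t-t_1)}G$. Moreover,
\[
\tfrac d{dt}|Z|^2=2\ip Z{\dot X}\le-\tfrac32\nu|Z|^2+C|V|^2.
\]
Since $\lambda\le\nu$, integration gives $|Z|^2\lesssim e^{-\lambda(t-t_1)}G$. Hence $E\lesssim\varepsilon+|Z|^2\lesssim e^{-\lambda(t-t_1)}G$, and so $\dot G\lesssim KEG$. By \eqref{int}, $G\lesssim E(t_1)$, and we reach the same estimate as in Step 2.

In both settings $E$ is nonincreasing, $E(0)\lesssim S^2$ and $\int_0^{t_1}\lambda\lesssim1+\sqrt KS$. The theorem follows.\qed

\subsection{Proof of Theorem \ref{t2}}\label{p2}

\begin{lemma}\label{l1}
Let $f\in\F_{\mu,L}(D)$, $x\in B(x^*,D/2)$, $g=\nabla f(x)$, $0<h\le1/L$ and $z=\exp_x(-hg)$. Then $z\in B(x^*,D)$, and $F=f(x)-\frac h2|g|^2$ satisfies
\[
f(y)\le F+\tfrac1{2h}d(y,z)^2\qquad\text{for all }y\in B(x^*,D).
\]
In particular, $0\le f(z)\le F$.
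\end{lemma}

\begin{proof}
Let $r=d(x,x^*)$, so that $f(x)\le Lr^2/2$. If $g\ne0$, moving a distance $r$ from $x$ along $-g$ gives $0\le f(x)-r|g|+Lr^2/2$. Thus $|g|\le Lr$ and $d(z,x^*)\le2r$. Finally, \eqref{class} gives $f(y)\le F+\frac1{2h}|\log_xy+hg|^2$, and \eqref{rauch} applies.
\end{proof}

Divide $f$ by $\bar\mu$, multiply $h,\eta$ by $\bar\mu$, and write $\kappa$ for $\bar\kappa$ in this proof. Then $f\in\F_{1,\kappa}(D)$, $h=1/\kappa$ and $\eta=\delta$. Constants now depend only on $\Lambda$. Put
\[
\beta=(1-\tau)(1-h),\qquad\omega=\frac\tau{2\delta(1-\delta)},\qquad\Phi(c,P)=c-\frac{\kappa|P|^2}{2(\kappa-1)}.
\]
Then $\tau\asymp\delta\asymp\kappa^{-1/2}$, $\omega\asymp1$, $\theta\asymp1$, $1-\theta\gtrsim\delta$ and $1-\beta\lesssim\delta$. Let
\[
F_k=f(x_k)-\tfrac h2|\nabla f(x_k)|^2,\qquad Z_k=Z(z_k),\qquad V_k=Z_k+w_k,\qquad\sigma_k^2=F_k+|w_k|^2,
\]
so that \eqref{lyap} is $\varepsilon_k=\Phi(F_k,Z_k)+\omega|V_k|^2$. In Steps 1--3 we assume that $x_k\in B(x^*,D/2)$, that $K\sigma_k^2\le1$, and that $D$ is at least a sufficiently large multiple of $\sigma_k$.

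\emph{Step 1: sizes.} Write $\sigma=\sigma_k$, $x=x_{k+1}$, $g=\nabla f(x)$ and $X=Z(x)$. By Lemma \ref{l1}, $|Z_k|^2\le2f(z_k)\le2\sigma^2$. Hence $|X|\le3\sigma$, and the lemma also applies at $x$. It gives
\begin{align}\label{size}
\tfrac h2|g|^2\le f(x)\le F_k+\tfrac\kappa2\tau^2|w_k|^2\lesssim\sigma^2.
\end{align}
Both geodesic segments of the step therefore have length $\lesssim\delta\sigma$. Every point used below is within $\Oh(\sigma)$ of $x^*$, and so lies in $B(x^*,D)$.

Apply $\frac12d(\cdot,x^*)^2\le f\le F_k+\frac\kappa2d(\cdot,z_k)^2$ at the point at distance $\frac\kappa{\kappa-1}|Z_k|$ from $x^*$ on the ray through $z_k$. This gives $\Phi(F_k,Z_k)\ge0$. Likewise $\Phi(F_{k+1},Z_{k+1})\ge0$.

Identify the tangent spaces at $z_k$ and $z_{k+1}$ with $T_x\M$ by parallel transport, and define
\[
\hat Z=X-\tau w_k,\quad\hat V=\hat Z+w_k,\quad\hat Z^+=X-hg,\quad\hat V^+=\hat Z^++w_{k+1},\quad y=g-X.
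\]
The covariant derivative of $Z$ is $\Hs$. Integrating \eqref{hess} along the two segments gives
\begin{align}\label{hats}
|\hat Z-Z_k|=|\hat V-V_k|\lesssim\delta K\sigma^3,\qquad|\hat Z^+-Z_{k+1}|=|\hat V^+-V_{k+1}|\lesssim\delta K\sigma^3.
\end{align}
The hatted vectors have norm $\Oh(\sigma)$ and satisfy the exact identities
\begin{align}\label{ids}
X=(1-\tau)\hat Z+\tau\hat V,\qquad\hat V^+=(1-\delta)\hat V-\delta y,\qquad\Phi(F_{k+1},\hat Z^+)=f(x)-\frac{|X|^2}2-\frac{|y|^2}{2(\kappa-1)}.
\end{align}

\emph{Step 2: an interpolation inequality.} Let $(o,c)$ be either $(z_k,F_k)$ or $(x^*,0)$. In both cases $f\le c+\frac\kappa2d(\cdot,o)^2$ on $B(x^*,D)$. Put $a=\log_xo$ and $b=(g+a)/(\kappa-1)$, so that $|b|\lesssim\delta\sigma$ and $\kappa|b|^2\lesssim\sigma^2$. Bound $f$ at $\exp_x(a+b)$ from below by strong convexity and from above using \eqref{rauch}:
\[
f(x)+\ip g{a+b}+\tfrac12|a+b|^2\le c+\tfrac\kappa2|b|^2+e_o,\qquad e_o=CK\sigma^2(|a|+|b|)^2.
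\]
With $P=X+a$ and the last identity in \eqref{ids}, this rearranges to
\begin{align}\label{interp}
\Phi(F_{k+1},\hat Z^+)+\frac{|y|^2}{\kappa-1}+\Big\langle y,\frac\kappa{\kappa-1}P-X\Big\rangle\le\Phi(c,P)+e_o.
\end{align}
For $o=z_k$ we have $P=\hat Z$ and $e_o\lesssim\delta^2K\sigma^4$. For $o=x^*$ we have $P=0$ and $e_o\lesssim K\sigma^4$.

\emph{Step 3: one iteration.} Add the two instances of \eqref{interp} with weights $\beta$ and $1-\beta$, respectively. By \eqref{ids},
\begin{align*}
\Phi(F_{k+1},\hat Z^+)&\le\beta\,\Phi(F_k,\hat Z)+\tau\ip y{\hat V}-\frac{|y|^2}{\kappa-1}+C\delta K\sigma^4,\\
\omega|\hat V^+|^2&=(1-\delta)^2\omega|\hat V|^2-\tau\ip y{\hat V}+\frac{\tau\delta|y|^2}{2(1-\delta)}.
\end{align*}
In the sum the inner products cancel, and the coefficient of $|y|^2$ is nonpositive by \eqref{cond}. Remove the hats using \eqref{hats}, then use $\Phi(F_k,Z_k)\ge0$. We obtain
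\begin{align}\label{rec1}
\varepsilon_{k+1}\le\theta\varepsilon_k+C\delta K\sigma_k^4.
\end{align}
Also, \eqref{sc} and \eqref{size} imply $|X-hg|^2\le(1-h)|X|^2$. Since $\sqrt{1-h}\,(1-\tau)\le\sqrt\theta\,(1-\tau/2)$, \eqref{hats} and \eqref{ids} give
\begin{align}\label{rec2}
|Z_{k+1}|\le\sqrt\theta\,(1-\tau/2)|Z_k|+\tau|V_k|+C\delta K\sigma_k^3.
\end{align}

\emph{Step 4: induction.} Let $B\ge1$. Suppose that $KB^4S^2\le1$ and that $D$ is at least a sufficiently large multiple of $BS$. Initially $d(x_0,x^*)\le\sqrt2S\le D/2$ and $\sigma_0\le S$. Assume $\sigma_j\le BS\theta^{j/2}$ for $j\le k$, so that Steps 1--3 apply successively at these indices. For $j\le k+1$, \eqref{rec1} gives
\[
\theta^{-j}\varepsilon_j\le\varepsilon_0+\frac{C\delta KB^4S^4}{\theta(1-\theta)}\lesssim S^2.
\]
Hence $|V_j|\lesssim S\theta^{j/2}$. By \eqref{rec2}, the numbers $a_j=\theta^{-j/2}|Z_j|$ satisfy $a_{j+1}\le(1-\tau/2)a_j+C\tau S$ for $j\le k$, so $a_{k+1}\lesssim S$. Since $\sigma_j^2\lesssim\varepsilon_j+|Z_j|^2$, we conclude that $\sigma_{k+1}\le B_0S\theta^{(k+1)/2}$, with $B_0\ge1$ independent of $B$ and $k$.

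Choose $B=B_0$, and then choose $C_\Lambda$ large enough to imply the two assumptions on $S$. This closes the induction. The bound on $f(x_k)$ follows from \eqref{size}, after enlarging $C_\Lambda$.\qed

\subsection{Proof of Proposition \ref{prop}}\label{p3}

Drop the index $k$, and write $x=x_{k+1}$, $g=\nabla f(x)$, $X=Z(x)$ and $a=\tau/(1-\tau)$. A superscript $+$ marks the next iterate. The schedule \eqref{sched} gives
\[
h\le\gamma,\qquad\zeta\gamma^2=Ah/8,\qquad Aa=2\zeta\gamma.
\]
On $B(x^*,4R)$ we have $\|\Hs\|\le\zeta$. Assume $Af(z)+\Psi(z,w)\le R^2$, which holds initially. By \eqref{psi}, $z\in B(x^*,2R)$.

\emph{The first segment.} Let $c(t)=\exp_z(tw)$ for $0\le t\le\tau$. As long as $c(t)\in B(x^*,4R)$,
\[
\tfrac d{dt}\Psi\big(c(t),(1-t)\dot c(t)\big)=(1-t)\big(\ip{\Hs\dot c}{\dot c}-2\zeta|w|^2\big)\le-\zeta(1-t)|w|^2.
\]
By \eqref{psi} and continuity, $c$ stays in $B(x^*,2R)$. Put $\tilde w=(1-\tau)\dot c(\tau)$. Then $\log_xz=-a\tilde w$, and integration gives
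\begin{align}\label{g1}
\Psi(x,\tilde w)\le\Psi(z,w)-\zeta a|\tilde w|^2.
\end{align}

\emph{The second segment.} By Lemma \ref{l1} and convexity of balls, this segment lies in $B(x^*,4R)$. After transport to $x$, we have $w^+=\tilde w-\gamma g$ and
\[
|Z(z^+)-X|\le\zeta h|g|,\qquad\tfrac12|Z(z^+)|^2\le\tfrac12|X|^2-h\ip gX+\tfrac\zeta2h^2|g|^2.
\]
Since $\ip gX\ge0$, it follows that
\begin{align}
\Psi(z^+,w^+)&\le\Psi(x,\tilde w)-\gamma\ip gX-2\zeta\gamma\ip g{\tilde w}+\zeta h|g||\tilde w|+\zeta\big(\tfrac12h^2+h\gamma+\gamma^2\big)|g|^2\notag\\
&\le\Psi(x,\tilde w)-\gamma\ip gX-Aa\ip g{\tilde w}+\zeta a|\tilde w|^2+\tfrac7{16}Ah|g|^2.\label{g2}
\end{align}
The second line uses Young's inequality, $\zeta h^2/(4a)\le Ah/8$ and $\frac52\zeta\gamma^2=\frac5{16}Ah$. Lemma \ref{l1} and convexity at $x$ give
\begin{align}\label{g3}
A^+f(z^+)\le(A+\gamma)f(x)-\tfrac12Ah|g|^2\le Af(z)+Aa\ip g{\tilde w}+\gamma\ip gX-\tfrac12Ah|g|^2.
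\end{align}
Adding \eqref{g1}--\eqref{g3} shows that the potential does not increase. The first two claims follow by induction.

\emph{Counting steps.} While $A\le8\zeta/L$, we have $A^+=(1+\frac1{8\zeta})A$. Afterwards,
\[
\sqrt{A^+}-\sqrt A\ge\frac\gamma{3\sqrt A}=\frac1{3\sqrt{8\zeta L}}.
\]
These two regimes give the two terms in the stated count.\qed

\subsection{Proof of Theorem \ref{t4}}\label{p4}

Identify $\M$ with $\mathbb R^N\times(0,\infty)$, $N\ge3k+1$, with metric $(|du|^2+dt^2)/t^2$ and $x_0=(0,\cosh r)$. Put $a=4(1+4r)/\kappa\le1/4$. In \eqref{hard} take
\[
Q(u)=\ip{u-u^*}{T(u-u^*)},\qquad aI\preceq T\preceq I,\qquad|u^*|=\sinh r,
\]
and let $x^*=(u^*,1)$. The hyperbolic distance formula gives
\begin{align}\label{dist}
\cosh d\big((u,t),x^*\big)=\frac{|u-u^*|^2+t^2+1}{2t}\ge\sqrt{1+|u-u^*|^2}.
\end{align}
In particular $d(x_0,x^*)=r$, so $f(x^*)=0=\min f$.

\emph{Step 1: the middle term of \eqref{hard}.} Along a unit-speed geodesic write $u'=t\alpha$ and $t'=t\beta$. Then $|\alpha|^2+\beta^2=1$, and the geodesic equations are $\alpha'=\beta\alpha$ and $\beta'=-|\alpha|^2$. The vector $Y=T^{1/2}(u-u^*)/t$ therefore satisfies
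\[
Y'=T^{1/2}\alpha-\beta Y,\qquad Y''=Y.
\]
At a given point write $Y=\sigma e$ with $|e|=1$, and $T^{1/2}\alpha=\gamma e+v$ with $v\perp e$. Set $b=\gamma-\sigma\beta$, $c=\sigma\gamma+\beta$ and $\nu=|\alpha|^2-\ip\alpha{T\alpha}\ge0$. Then
\[
1=\gamma^2+\beta^2+|v|^2+\nu,\qquad b^2+c^2=(1+\sigma^2)(\gamma^2+\beta^2),\qquad b+\sigma c=(1+\sigma^2)\gamma.
\]
For $P=\frac12\log(1+|Y|^2)$, the first two identities give
\[
P''=\frac{b^2+|v|^2+\sigma^2}{1+\sigma^2}-\frac{2\sigma^2b^2}{(1+\sigma^2)^2}=|v|^2+\frac{\sigma^2\nu}{1+\sigma^2}+\frac{b^2+\sigma^2c^2}{(1+\sigma^2)^2}.
\]
The last fraction is at most $\gamma^2+\beta^2$ by the second identity, and at least $\gamma^2/2$ by the third. Hence
\begin{align}\label{pp}
\tfrac a2|\alpha|^2\le P''\le1.
\end{align}

\emph{Step 2: the function class.} The gradient of $f$ is locally Lipschitz, so it suffices to bound second derivatives almost everywhere along geodesics. The first two terms of \eqref{hard} form $f_1=\chi(\log t)+\frac\kappa2P$, and $f_1''=\chi''\beta^2-\chi'|\alpha|^2+\frac\kappa2P''$. By \eqref{pp} and the choice of $a$,
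\[
\chi''\beta^2+|\alpha|^2\le f_1''\le\zeta+\kappa/2.
\]
Thus $f_1$ is convex everywhere. It is $1$-strongly convex on $B(x^*,3r)$, where $|\log t|\le3r$.

Let $\ell=d(x,x_0)$. The third term of \eqref{hard} vanishes for $\ell\le r$. For $\ell>r$, its Hessian has eigenvalues $2$ and $2(\ell-r)\coth\ell$. These are at least $1$ when $\ell\ge2r$, and hence outside $B(x^*,3r)$. On $B(x^*,4R)$ they are at most $2(1+5R)\le\frac52\zeta$. Since $\frac\kappa2+\frac72\zeta\le\kappa$, the function $f$ is $1$-strongly convex on $\M$ and belongs to $\F_{1,\kappa}(4R)$.

\emph{Step 3: the resisting oracle.} Let $\rho=(1-\sqrt a)/(1+\sqrt a)$, and let $e_1,\dots,e_{2k}\in\mathbb R^N$ be orthonormal vectors to be chosen. On their span, let $(1+\rho)^2T$ be tridiagonal with off-diagonal entries $-\rho$ and diagonal entries $1+\rho^2$, except that the last diagonal entry is $1$. On the orthogonal complement let $T=aI$. Gershgorin's theorem gives $aI\preceq T\preceq I$. Take $u^*$ to be the positive multiple of $\sum_j\rho^je_j$ with norm $\sinh r$. Then $Tu^*$ is a fixed multiple of $e_1$, and $\ip{u^*}{Tu^*}$ does not depend on the choice of the $e_j$.

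When the method makes its $j$th query $(u_j,t_j)$, choose $e_j$ orthogonal to $u_1,\dots,u_j$ and $e_1,\dots,e_{j-1}$. After it outputs $\hat x=(\hat u,\hat t)$, choose the remaining vectors orthogonal to all $u_j$ and to $\hat u$. This is possible because $N\ge3k+1$.

Since $u_j\perp e_i$ for $i\ge j$, the values $Q(u_j)$ and $\nabla Q(u_j)$ depend only on $u_j$ and $e_1,\dots,e_j$. By \eqref{hard}, they determine $f$ and $\nabla f$ at $(u_j,t_j)$. Each query can therefore be answered consistently with the final function. By \eqref{dist},
\[
\sinh^2d(\hat x,x^*)\ge|\hat u-u^*|^2\ge\sum_{j>k}\ip{u^*}{e_j}^2=\frac{\rho^{2k}}{1+\rho^{2k}}\sinh^2r\ge\tfrac12\rho^{2k}\sinh^2r.
\]
Finally, $\log(1/\rho)=2\operatorname{artanh}\sqrt a\le\frac52\sqrt a=5\sqrt{(1+4r)/\kappa}$, because $a\le1/4$. This proves \eqref{lower}.\qed

\end{document}
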